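# The Limits of Sub-Sampling for Reward-Free Reinforcement Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-free reinforcement learning, exploration must leave behind enough information to plan for every reward in a given class. Kong et al. (2021) sub-sample the data behind their exploration bonus to a size polylogarithmic in $1/\epsilon$, but their planner still receives the whole dataset. We determine how far that dataset can be compressed by any method.

Consider linear MDPs with dimension $d$, horizon $H$ and $A$ actions. In the worst case, $\widetilde\Theta(Ad^3H^3/\epsilon^2)$ bits are necessary and sufficient to recover $\epsilon$-optimal Markov policies for all linear rewards simultaneously. This holds for $\epsilon\le1$, $C\log(dA)\le H\le d$ and $d\ge C\log(AH/\epsilon)$, where $C$ is an absolute constant. The lower bound applies even if the explorer knows the transition kernel. The upper bound uses $\widetilde O(d^2H^4/\epsilon^2)$ episodes and unrestricted computation. We also prove bounds for closed function classes of bounded eluder dimension, which match when the reward class and the state space are sufficiently large.

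## 1. Introduction

Reward-free reinforcement learning (RL) separates exploration from planning. An agent explores once, stores what it has learned, and later plans for any reward it is given (Jin et al., 2020). In a tabular problem it can store a rounded transition table, whose size depends on the accuracy $\epsilon$ only through $\log(1/\epsilon)$. With function approximation the table is too large, and the usual substitute is the raw data.

Kong et al. (2021) show that part of the computation needs very little of these data. Their online sub-sampling procedure keeps $\widetilde O(d^2)$ state-action pairs per step, where $d$ measures the complexity of the function class, and these pairs determine the exploration bonus. However, their planning phase (Algorithm 4) has a second input. It runs its regressions on the full dataset, whose size grows as $1/\epsilon^2$.

One might hope to shrink the second input as much as the first. In a linear MDP, for instance, the answer for any single reward is described by only $dH$ numbers. Our aim is *to find the smallest number of bits that exploration can hand to planning.*

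We first show that no polylogarithmic summary exists. We encode $\widetilde\Omega(Ad^3H^3/\epsilon^2)$ bits in the kernel of a linear MDP so that near-optimal policies for linear rewards determine all of them. A single matrix would suffice if backups were linear in the reward. They are not, because of the maximum over actions, and two actions already supply the nonlinearity we need. The same construction gives a lower bound in terms of the complexity measures of Kong et al.

We then construct a summary by sub-sampling *next states*. It matches the lower bound up to logarithms when $H\le d$. In that range it is a factor $H^2$ smaller than the feature data from $\widetilde O(d^2H^4/\epsilon^2)$ episodes, the sample bound of Hu et al. (2023). The usual analysis, a union bound at each step followed by the law of total variance, would lose a factor $H$. We avoid this loss by chaining over blocks of time steps.

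## 2. Preliminaries

We write $[N]=\{1,\dots,N\}$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants. Tildes hide factors polylogarithmic in $d,H,A,1/\epsilon$ and $T=KH$, where $K$ is the number of episodes. Throughout, $\epsilon\in(0,1]$.

### 2.1. Episodic Markov Decision Process

An MDP has a finite state space $\mathcal S$, an action space $\mathcal A$ of size $A\ge2$, a horizon $H\ge2$, an initial state $s_1$ and a kernel $P=(P_h)_{h\in[H]}$. For $z=(s,a)$, let $P_hV(z)$ and $\operatorname{Var}_h(V\mid z)$ be the mean and variance of $V$ under $P_h(\cdot\mid z)$.

A reward is a sequence $r=(r_h)$ from a known class $\mathcal R$ of functions $\mathcal S\times\mathcal A\to[0,1]$. Policies are Markov and may be randomized. We write $V^\pi(P,r)$ for the expected total reward from $s_1$. A policy is $\epsilon$-optimal if its value is within $\epsilon$ of the maximum.

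### 2.2. Function Classes and Complexity Measures

A class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H+1]$ is also known. We use Assumption 3 of Kong et al.

**Assumption 1 (Closedness).** $P_hV\in\mathcal F$ for all $h$ and all $V:\mathcal S\to[0,H]$.

A *problem* specifies everything except $P$, which may be any kernel satisfying Assumption 1. The eluder dimension $\dim_E$ and the covering numbers $\mathcal N$ are defined in Section A.

A *linear problem* has known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. Its classes $\mathcal F$ and $\mathcal R$ consist of all linear functions of $\phi$ with values in $[0,H]$ and $[0,1]$, respectively. Assumption 1 then says exactly that $P$ is the kernel of a linear MDP. We impose no norm conditions, since the customary ones can be arranged by a change of basis using John's theorem.

### 2.3. Summary Size

A reward-free algorithm has *summary size $B$* if its exploration phase outputs $B$ bits and its planner sees only those bits and the reward. Both phases know the problem, may share a random seed, and have unlimited computation.

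The algorithm has *accuracy $\epsilon$* if, for every kernel satisfying Assumption 1, with probability at least $2/3$ the planner's policies are $\epsilon$-optimal for all rewards simultaneously. This is the form of guarantee in Theorem 2 of Kong et al.

## 3. Optimal Summaries for Reward-Free Planning

We describe the hard instances and the summary, and then state the guarantees.

### 3.1. Storing Bits in a Kernel

Fix a power of two $D$, integers $J,N,q\ge1$ and $b\ge0$, and an odd $p\ge3$. Let $\mathcal U$ be a family of $N$ distinct $p$-element subsets of $[2p]$. Actions are pairs $(g,\sigma)\in\{0,1\}^b\times\{\pm1\}$. There are three kinds of states:

- the nodes of a complete binary tree rooted at $s_1$, whose leaves $c_1,\dots,c_D$ are called *hubs*;
- *idle states* $o_1,\dots,o_D$;
- *data states* $(t,j,u,x)$, with $t\in[D]$, $j\in[J]$, $u\in\mathcal U$ and $x\in\{\pm1\}^{\{0,1\}^b\times[q]}$.

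At an internal node of the tree, $\sigma$ selects a child. The rest of the episode consists of $L=\lfloor(H-\log_2D)/2\rfloor$ rounds of two steps, and possibly one leftover step.

The kernel $P^X$ is indexed by an array $X$ of
$$M=LDJN\,2^bq$$
signs. At hub $c_t$ in round $k$, choosing $\sigma=-1$ leads to $o_t$. Choosing $\sigma=+1$ leads to $(t,j,u,X_{k,t,j,u})$, with $(j,u)$ uniformly random. At steps that do not begin a round, hubs use the transitions of round 1. Idle and data states with index $t$ always return to $c_t$.

A one-step reward has parameters $t^*\in[D]$, $g^*\in\{0,1\}^b$, $i^*\in[q]$, $w\in\{\pm1\}^{[J]\times[2p]}$ and $\rho\in[0,\frac14]$. With $\kappa=1/(32(b+1)(p+1))$, it is
$$
\begin{aligned}
r\big(c_t,(g,\sigma)\big)&=\tfrac12\mathbb I\{t=t^*\}+\rho\,\mathbb I\{\sigma=-1\},\\
r\big((t,j,u,x),(g,\sigma)\big)&=\frac18-\frac{\|g-g^*\|_1}{16(b+1)}+\kappa\sigma\Big(x_{g,i^*}+\sum_{v\in u}w_{j,v}\Big),
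\end{aligned}\tag{1}
$$
and zero elsewhere. Maximizing over $\sigma$ turns the last term into an absolute value. The decision at a hub compares the average best reward of the data states with the threshold $\rho$.

### 3.2. Sub-Sampling Next States

Set $\eta=\epsilon/(100H^2)$ and $\upsilon=\eta/(8d)$. A *factorization* of $P_h$ consists of a distribution $\nu_h$ on $\mathcal S$ and vectors $\lambda_h(z),\omega_h(s)\in(\upsilon\mathbb Z)^d$. We require $\|\lambda_h(z)\|_\infty\le2$, $\omega_h(s)\ge0$ and $\|\omega_h(s)\|_1\le d$. We also require that the weights $\psi_h(z,s)=\langle\lambda_h(z),\omega_h(s)\rangle$ satisfy
$$\sum_s\big|\psi_h(z,s)\nu_h(s)-P_h(s\mid z)\big|\le\eta\qquad\text{for every }z.\tag{2}$$
In particular, $|\psi_h|\le2d$. Lemma 6 constructs factorizations for which $\lambda_h$ has a short description.

For each $h$, draw $s_{h,1},\dots,s_{h,m}$ from $\nu_h$, with all draws independent. The summary holds these states, their vectors $\omega_h(s_{h,i})$, and the description of $\lambda_h$.

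### 3.3. Planning from the Sub-Sample

Fix a finite set $\bar{\mathcal R}$ that approximates every member of $\mathcal R$ uniformly within $\eta$. The planner replaces $r_h$ by such an approximation $\bar r_h$ and sets $\widehat V_{H+1}=0$. For $h=H,\dots,1$, it computes
$$\theta_h=\Big\lfloor\frac1m\sum_i\omega_h(s_{h,i})\widehat V_{h+1}(s_{h,i})\Big\rfloor_\upsilon,\qquad\theta'_h=\Big\lfloor\frac1m\sum_i\omega_h(s_{h,i})\Big\rfloor_\upsilon,$$
where $\lfloor\cdot\rfloor_\upsilon$ rounds each coordinate down to a multiple of $\upsilon$. It then sets
$$\widehat Q_h(z)=\operatorname{clip}_{[0,H-h+1]}\left(\bar r_h(z)+\frac{\langle\lambda_h(z),\theta_h\rangle}{\max\{\langle\lambda_h(z),\theta'_h\rangle,1/2\}}\right),\qquad\widehat V_h(s)=\max_a\widehat Q_h(s,a).\tag{3}$$
It returns the greedy policy, with ties broken in a fixed order.

### 3.4. Theoretical Guarantee

**Theorem 1 (Lower bounds).** *Let $H\ge C\log(dA)$. The following bounds hold for every algorithm of accuracy $\epsilon$, even if its exploration phase is given $P$.*

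*(a) If $d\ge C\log(AH/\epsilon)$, there is a linear problem with dimension $d$ and $A$ actions on which*
$$B\ge\frac{c\,Ad^3H^3}{\epsilon^2\log^2A\,\log^4(H/\epsilon)}.$$

*(b) Let $A=2$, $d\ge4$ and $\min\{n,\ell\}\ge C\log(dn\ell H/\epsilon)$. There is a problem with $|\mathcal R|\le2^n$ and $|\mathcal S|\le2^\ell$ on which*
$$B\ge\frac{c\,dn\ell H^3}{\epsilon^2\log^4(H/\epsilon)}.$$
*For every $\alpha\in(0,1]$, this problem has $\dim_E(\mathcal F,\alpha)\le d$, $\mathcal N(\mathcal S\times\mathcal A,\alpha)\le d$ and $\log\mathcal N(\mathcal F,\alpha)\le d\log(2H/\alpha)$.*

**Theorem 2 (Upper bounds).**

*(a) Every linear problem has an algorithm of accuracy $\epsilon$ that uses $\widetilde O(d^2H^4/\epsilon^2)$ episodes and has*
$$B=\widetilde O\big(Ad^2H^3(d+H)/\epsilon^2\big).$$

*(b) Suppose $|\mathcal S|\le2^\ell$, $\dim_E(\mathcal F,1/T)\le d$, $\log\mathcal N(\mathcal R,1/T)\le n$ and $\log\mathcal N(\mathcal F,1/T)\le n_F$. If $K\ge CdH^4(dn_F+d^2+n)\log T/\epsilon^2$, there is an algorithm of accuracy $\epsilon$ that uses at most $K$ episodes and has*
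$$B=\widetilde O\left(\frac{d(d+n+H)(\ell+d)H^3}{\epsilon^2}+dHn_F\right).$$

Under the hypotheses of Theorem 1, the linear bounds match up to logarithms when $H\le d$. The general bounds match when $\max\{d,H\}\le n$, $d\le\ell$ and $n_F=\widetilde O(d)$.

On the problem in Theorem 1(b), any sub-sample that spends $O(\ell)$ bits on each weighted transition must keep $\widetilde\Omega(dnH^3/\epsilon^2)$ transitions. This is true however the transitions are selected and however the planner uses them.

## 4. Conclusion

Sub-sampling makes the data behind an exploration bonus polylogarithmic in $1/\epsilon$, but no method does the same for the data behind reward-free planning. We determine the optimal summary size up to logarithms in the ranges stated above. For $H>d$, our linear bounds differ by a factor $\widetilde O(H/d)$. We also leave open whether an optimal summary can be built in polynomial time.

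---

**Organization.** Section A gives the remaining definitions and the results we quote. Section B discusses earlier work. Section C proves Theorem 1. Section D analyzes next-state sub-sampling, and Section E uses that analysis to prove Theorem 2.

## A. Missing Definitions and Quoted Results

For a sequence $\mathcal Z$ of state-action pairs, let $\|f\|_{\mathcal Z}^2=\sum_{z\in\mathcal Z}f(z)^2$. A pair $z$ is *$\alpha$-independent* of $\mathcal Z$ if some $f,f'\in\mathcal F$ satisfy $\|f-f'\|_{\mathcal Z}\le\alpha<|f(z)-f'(z)|$. The eluder dimension $\dim_E(\mathcal F,\alpha)$ is the greatest length of a sequence in which, for one common $\alpha'\ge\alpha$, each term is $\alpha'$-independent of the earlier ones.

The numbers $\mathcal N(\mathcal F,\alpha)$ and $\mathcal N(\mathcal R,\alpha)$ are covering numbers in the supremum norm. The number $\mathcal N(\mathcal S\times\mathcal A,\alpha)$ uses the distance $\sup_{f\in\mathcal F}|f(z)-f(z')|$.

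We use the following three facts only to bound the number of episodes. Let $\mathcal Z_h^k$ list the pairs visited at step $h$ before episode $k$, under adaptively chosen policies. Let $\widehat f^k_{h,V}\in\mathcal F$ be a least-squares fit on these pairs to the values of $V$ at the observed next states.

**Fact 1** (Kong et al., 2021, Lemma 13). Fix $k$, $h$ and $V:\mathcal S\to[0,H]$. Under Assumption 1, with probability at least $1-\delta$, every $V':\mathcal S\to[0,H]$ with $\|V'-V\|_\infty\le2/T$ satisfies
$$\|\widehat f^k_{h,V'}-P_hV'\|^2_{\mathcal Z_h^k}\le CH^2\log\big(\mathcal N(\mathcal F,1/T)/\delta\big).$$

**Fact 2** (Russo & Van Roy, 2013; in this form, the proof of Lemma 11 of Kong et al.). Define
$$b_h^k(z)=\sup\{|f(z)-f'(z)|:f,f'\in\mathcal F,\ \|f-f'\|^2_{\mathcal Z_h^k}\le\beta\}.$$
With $d_E=\dim_E(\mathcal F,1/T)$, the visited pairs $z_h^k$ satisfy
$$\sum_{k\le K}b_h^k(z_h^k)\le1+(H+1)d_E+C\sqrt{d_E\beta K}.$$

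**Fact 3** (Russo & Van Roy, 2013). A $d$-dimensional linear class with feature norms at most $R_1$ and parameter norms at most $R_2$ has $\dim_E(\mathcal F,\alpha)=O(d\log(2+R_1R_2/\alpha))$.

## B. Related Works and Comparisons

**Reward-Free RL.** The number of episodes has been studied for tabular problems (Jin et al., 2020; Ridel & Cohen, 2026), linear MDPs (Wang et al., 2020; Wagenmaker et al., 2022; Hu et al., 2023) and general classes (Kong et al., 2021; Chen et al., 2022; Zhang et al., 2024). Lower bounds on episodes do not imply ours. A tabular problem needs on the order of $1/\epsilon^2$ episodes but only $O(\log(1/\epsilon))$ bits, with the other parameters fixed. We know of no earlier tight bound on summary size for linear MDPs or for classes of bounded eluder dimension.

**Memory-Bounded Learning.** Garg et al. (2021) prove memory lower bounds for noisy parities on $n$ bits. Their conjectured bound $\Omega(n^2/\epsilon^2)$ is established in arXiv:2612.49123 and arXiv:2612.50783. These results concern working memory, and the object being learned still has an $n$-bit description. Theorem 1 allows unlimited working memory and bounds the final description.

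**Sketching.** The closest work is that of Li et al. (2020) on sketches of $y\mapsto\|Gy\|_1$ for a matrix $G$ with $d$ columns. They prove lower bounds of $\widetilde\Omega(d/\epsilon^2)$ bits for a single query and $\widetilde\Omega(d^2)$ bits for all queries at constant accuracy. Lemma 1 adapts their idea of using high-degree Fourier coefficients of the absolute value in logarithmic dimension.

Our setting has additive error and bounded rewards, and the planner returns only a policy. The construction obtains the product $d^2/\epsilon^2$ from a single next-state distribution (see Corollary 1), and then gains the further factor $AdH^3$. Liberty et al. (2016) prove an analogous optimality of sampling for itemset frequencies, also by amplifying a basic encoding.

**Sources of the Upper Bound.** Value iteration on reweighted random states goes back to Rust (1997). Lemma 6 uses barycentric spanners (Awerbuch & Kleinberg, 2004) and maximal-volume submatrices (Goreinov & Tyrtyshnikov, 2001). Domination of a low-rank kernel by one distribution appears in Xie & Jiang (2021). Lemma 4 is a blockwise form of the total variance argument of Azar et al. (2013). The elimination procedure in Lemma 7 is standard and is similar in spirit to Chen et al. (2022). The new step is to apply chaining across blocks of time steps.

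## C. Proof of Theorem 1

We use the construction of Section 3.1. The first lemma shows that changing many stored signs changes an average of absolute values by nearly $N^{-1/2}$.

**Lemma 1.** *Let $x,x'\in\{\pm1\}^{\mathcal U}$ differ on a fraction $\delta$ of their coordinates. For $w\in\{\pm1\}^{2p}$, write $w(u)=\sum_{v\in u}w_v$ and*
$$\Phi(w)=\frac1N\sum_{u\in\mathcal U}\big(|x_u+w(u)|-|x'_u+w(u)|\big).$$
*Then $\max_w\Phi(w)\ge\delta/\sqrt{Np}$.*

*Proof.* Since $w(u)$ is odd, $|x_u+w(u)|=|w(u)|+x_u\operatorname{sign}w(u)$. Therefore
$$\Phi(w)=\frac1N\sum_u(x_u-x'_u)\operatorname{sign}w(u).$$

Let $w$ be uniform and put $\chi_u=\prod_{v\in u}w_v$. Averaging $\chi_u\operatorname{sign}w(u)$ over one coordinate of $u$ gives zero unless the other $p-1$ coordinates sum to zero. In that case it gives $(-1)^{(p-1)/2}$. Thus
$$\big|\mathbb E[\chi_u\operatorname{sign}w(u)]\big|=2^{-(p-1)}\binom{p-1}{(p-1)/2}\ge\frac1{\sqrt{2p}}.$$
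For $u'\ne u$ we have $u\not\subseteq u'$, so $\mathbb E[\chi_u\operatorname{sign}w(u')]=0$. Parseval's identity now gives
$$\mathbb E\Phi^2\ge\delta N\cdot\frac4{N^2}\cdot\frac1{2p}\ge\frac{\delta^2}{Np}.$$
Finally, $\Phi$ is odd, so $\max\Phi=\max|\Phi|$. □

Let $\mathcal X\subseteq\{\pm1\}^M$ be a maximal set with pairwise Hamming distance at least $M/4$. By Hoeffding's inequality, a ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of the cube. Hence $|\mathcal X|\ge e^{M/8}$.

Let $\mathcal R_0$ consist of the rewards (1) whose threshold lies in $\frac18+\frac{\kappa}{2JN}\mathbb Z$. There are at most $JN/\kappa$ such thresholds. The next lemma shows that these rewards separate the kernels indexed by $\mathcal X$.

**Lemma 2.** *Suppose $\kappa L/\sqrt{Np}>16\epsilon$. For distinct $X,X'\in\mathcal X$, there is a reward $r\in\mathcal R_0^H$ for which no policy is $\epsilon$-optimal under both $P^X$ and $P^{X'}$.*

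*Proof.* The last term in (1) has magnitude at most $1/(32(b+1))$. Data-state rewards therefore lie in $[0,\frac14]$, and a best action has $g=g^*$. Its reward is
$$\frac18+\kappa\Big|x_{g^*,i^*}+\sum_{v\in u}w_{j,v}\Big|.$$

By averaging, we can fix $(t^*,g^*,i^*)$ so that $X$ and $X'$ differ on at least a quarter of the remaining indices $(k,j,u)$. For each $(k,j)$, apply Lemma 1 to the two sign vectors indexed by $u$. Use the maximizing vector as row $j$ of $w$ in round $k$.

Let $G_k$ and $G'_k$ be the expected best data-state rewards after choosing $\sigma=+1$ at $c_{t^*}$ in round $k$, under the two kernels. Lemma 1 gives $G_k\ge G'_k$ and
$$\sum_{k=1}^L(G_k-G'_k)\ge\frac{\kappa L}{4\sqrt{Np}}>4\epsilon.\tag{4}$$
Use the threshold $\rho_k=(G_k+G'_k)/2$ in round $k$. It lies on the required grid. At steps outside the rounds, use any member of $\mathcal R_0$ with the same $t^*$.

Fix a policy. The distribution of the hub it reaches is the same under both kernels, so we condition on that hub.

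If the hub is not $c_{t^*}$, the policy earns at most $\frac14$ per round, whereas $c_{t^*}$ yields at least $\frac12$. A leftover step also favors $c_{t^*}$. The losses under the two kernels thus sum to at least $L/2$.

If the hub is $c_{t^*}$, let $\pi_k$ be the probability of choosing $\sigma=+1$ in round $k$. It is the same under both kernels because the policy is Markov. The two losses in this round sum to at least
$$(1-\pi_k)(G_k-\rho_k)+\pi_k(\rho_k-G'_k)=\tfrac12(G_k-G'_k).$$

In either case the total losses sum to at least $\frac12\sum_k(G_k-G'_k)$. By (4), this exceeds $2\epsilon$. □

*Proof of Theorem 1.* Let $2^{b+1}$ be the largest power of two not exceeding $A$. Any further actions duplicate existing ones. In both parts we will take $D\le d$, so $L\ge H/5$. Set
$$y=\frac{L}{2048(b+1)\epsilon},\qquad p=\text{the least odd integer}\ge2\log_2y,\qquad N=\lfloor y^2/p^3\rfloor.\tag{5}$$
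Since $H\ge C\log(dA)$, the number $y$ exceeds a large absolute constant. Hence $N\ge y^2/(2p^3)\ge1$ and $p=O(\log(H/\epsilon))$. Also $N\le2^p\le\binom{2p}p$, so $\mathcal U$ exists. Lemma 2 applies because
$$\frac{\kappa L}{\sqrt{Np}}\ge\frac{L}{64(b+1)y}=32\epsilon.$$

Consider any problem that admits all the kernels $P^X$ and has $\mathcal R\supseteq\mathcal R_0$. Draw $X$ uniformly from $\mathcal X$ and fix the planner's randomness. By Lemma 2, each of the $2^B$ summaries succeeds for at most one $X$. The success probability is therefore at most $2^B/|\mathcal X|$, which gives
$$B\ge\frac M8-1\ge\frac{c\,ADJqH^3}{\epsilon^2(b+1)^2p^3}.\tag{6}$$

It remains to specify the two problems. Partition the state-action pairs into *cells*. For each $t$, one cell contains the pairs at $c_t$ with $\sigma=+1$. Every other pair has a fixed successor, either a tree node or an idle state, and we group these pairs by successor. There are at most $4D$ cells, and $P_h^X(\cdot\mid z)$ depends on $z$ only through its cell.

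**Part (a).** Use the cell indicators as features. They represent all transitions and hub rewards. Append the following features at data states, and zeros elsewhere:
$$\Big(1,\ g,\ (\sigma x_{g,i})_{i\in[q]},\ (\sigma\,\mathbb I\{j'=j,\ v\in u\})_{j'\in[J],\,v\in[2p]}\Big).$$
Since $\|g-g^*\|_1$ is affine in $g\in\{0,1\}^b$, every reward (1) is linear. The dimension is at most $4D+1+b+q+2pJ$.

Take $D$ to be the largest power of two at most $d/16$, and take $q=\lfloor d/4\rfloor$ and $J=\lfloor d/(8p)\rfloor$. The hypothesis on $d$ ensures that these are positive and that $b+1\le d/4$. The dimension is then at most $d$, and we pad it with zeros. Substitution in (6) proves (a).

**Part (b).** Here $b=0$. Let $\mathcal R=\mathcal R_0$, and let $\mathcal F$ consist of all functions into $[0,H]$ that are constant on cells. Assumption 1 holds for every $P^X$.

Take $D$ to be the largest power of two at most $d/4$, so there are at most $d$ cells. The covering bounds follow at once. A pair is never independent of a sequence that already meets its cell, which gives the eluder bound.

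Take $q=\lfloor\ell/2\rfloor$ and $J=\lfloor n/(4p)\rfloor$. The hypotheses on $n$ and $\ell$ give $J,q\ge1$ and
$$|\mathcal S|\le4DJN\,2^q\le2^\ell,\qquad|\mathcal R_0|\le Dq\,2^{2pJ}JN/\kappa\le2^n.$$
Substitution in (6) proves (b). □

The same encoding gives a bound for matrix sketches.

**Corollary 1.** *Let $\epsilon\le c$ and $d\ge C\log(1/\epsilon)$. Consider matrices $G$ with entries in $\{-1,0,1\}$, $d$ columns and at most $d/\epsilon^2$ rows. A sketch that, with probability $2/3$, estimates $\|Gv\|_1$ within a factor $1\pm\epsilon$ for all $v$ simultaneously needs $\Omega\big(d^2/(\epsilon^2\log^4(1/\epsilon))\big)$ bits.*

*Proof.* Take $L=D=1$, $b=0$ and $y=1/(20\epsilon)$, and define $p,N$ from $y$ as in (5). Let $q=\lfloor d/2\rfloor$ and $J=\lfloor d/(4p)\rfloor$. The matrix $G^X$ has rows $(X_{j,u},e_j\otimes\mathbf 1_u)$, padded with zeros.

For distinct $X,X'\in\mathcal X$, the argument for (4) gives a query $v=(e_{i^*},w)$ at which the two values of $\|Gv\|_1/(JN)$ differ by at least $1/(4\sqrt{Np})\ge5p\epsilon$. Both values are at most $2p$, so no estimate is valid for both. Counting as above gives $\Omega(JNq)$ bits. □

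This is optimal up to logarithms, since $O(d\log d/\epsilon^2)$ reweighted rows suffice (Talagrand, 1990).

## D. Properties of Next-State Sub-Sampling

### D.1. Choice of the Parameter $m$

Fix factorizations of $P_1,\dots,P_H$. Set
$$\Gamma=\log|\bar{\mathcal R}|+3d\log(4dH/\upsilon),\qquad I=\lceil\log_2H\rceil,$$
$$m=\left\lceil\frac{CdH^2I^2\big(\Gamma+H\log(5dA)\big)}{\epsilon^2}\right\rceil.\tag{7}$$

The vectors $\theta_h,\theta'_h$ lie on a grid in $[0,dH]^d$. By (3), $\widehat V_h$ therefore belongs to a set $\mathcal V_h$ of size at most $e^\Gamma$ that depends on neither the sample nor the reward. Put $\mathcal V_{H+1}=\{0\}$. The map $\lambda_h$ also takes at most $e^\Gamma$ values.

### D.2. Analysis and Proposition

**Proposition 1.** *With probability at least $1/2$ over the sample, the planner of Section 3.3 returns an $\epsilon$-optimal policy for every reward.*

The important feature of (7) is that $\Gamma$ is multiplied by $H^2$ rather than $H^3$. To explain this, divide time into blocks of length $W$. The value function at the end of a block determines all value functions in that block to within $O(W)$. These approximations have total log-cardinality $O(\Gamma H/W)$, and their errors have total variance $O(HW)$ along any policy. The product is $O(\Gamma H^2)$ at every scale.

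### D.3. Proof of Proposition 1

For a function $V$, let $\zeta(s)=\psi_h(z,s)\big(V(s)-P_hV(z)\big)$, and define
$$e_h(z;V)=\frac1m\sum_i\zeta(s_{h,i})-\mathbb E_{\nu_h}\zeta,\qquad v_h(z;V)=\mathbb E_{\nu_h}\zeta^2.$$
The sampling error $e_h(z;V)$ is linear in $V$. Define the planner's Bellman error by
$$\xi_h=\widehat Q_h-r_h-P_h\widehat V_{h+1}.$$
We begin with a coarse uniform bound.

**Lemma 3.** *With probability at least $3/4$, for every reward and all $h,z$,*
$$|e_h(z;\widehat V_{h+1})|\le\tfrac18,\qquad|\xi_h(z)|\le2|e_h(z;\widehat V_{h+1})|+5\eta H\le1.$$

*Proof.* Write $Z(V)=\frac1m\sum_i\psi_h(z,s_{h,i})V(s_{h,i})$. For $0\le V\le H$, each summand has magnitude at most $2dH$. By (2), its second moment is at most $2d(1+\eta)H^2$. Bernstein's inequality gives
$$\Pr\big[|Z(V)-\mathbb EZ(V)|>\tfrac1{16}\big]\le2e^{-cm/(dH^2)}.$$
Take a union bound over $h$, the values of $\lambda_h(z)$, and the functions in $\mathcal V_{h+1}$ together with the constant $H$. By (7), the total failure probability is at most $1/4$.

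On the resulting event, $|Z(1)-\mathbb EZ(1)|\le1/(16H)$. For $V=\widehat V_{h+1}$, the first claim follows from
$$e_h(z;V)=\big(Z(V)-\mathbb EZ(V)\big)-P_hV(z)\big(Z(1)-\mathbb EZ(1)\big).$$

The inner products $\langle\lambda_h(z),\theta_h\rangle$ and $\langle\lambda_h(z),\theta'_h\rangle$ are within $2d\upsilon=\eta/4$ of $Z(V)$ and $Z(1)$. Since $|\mathbb EZ(1)-1|\le\eta$, the second exceeds $1/2$. Also $|\mathbb E_{\nu_h}\zeta|\le\eta H$ by (2). Hence
$$\big|\langle\lambda_h(z),\theta_h\rangle-P_hV(z)\langle\lambda_h(z),\theta'_h\rangle\big|\le|e_h(z;V)|+2\eta H.$$
Divide by the denominator and add $|\bar r_h-r_h|\le\eta$. Clipping cannot increase the error, because $r_h+P_h\widehat V_{h+1}$ takes values in $[0,H-h+1]$. □

We now define the approximations. Let $\mathcal T_hV(s)=\max_aP_hV(s,a)$ be the exact backup with zero reward. For $j=0,\dots,I$, divide $[H]$ into consecutive blocks of length $2^j$, allowing the last block to be shorter. If the block containing $h$ ends at $h'$, set
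$$U^j_{h+1}=\mathcal T_{h+1}\cdots\mathcal T_{h'}\widehat V_{h'+1},$$
where an empty composition is the identity. Thus $U^0_{h+1}=\widehat V_{h+1}$ and $U^I_{h+1}=0$. Below, $\mathbb E^\pi$ denotes expectation along a trajectory of $\pi$ under $P$, with the sample held fixed.

**Lemma 4.** *On the event of Lemma 3, for every reward, every policy $\pi$ and every $W=2^j$ with $0\le j\le I$,*
$$\|\widehat V_{h+1}-U^j_{h+1}\|_\infty\le2W,\qquad\sum_h\mathbb E^\pi\operatorname{Var}_h\big(\widehat V_{h+1}-U^j_{h+1}\mid z_h\big)\le48HW.$$

*Proof.* Fix a block with last step $h'$. Put $U_{h'+1}=\widehat V_{h'+1}$ and $U_h=\mathcal T_hU_{h+1}$ for $h$ in the block. Lemma 3 gives $\|\widehat V_h-\mathcal T_h\widehat V_{h+1}\|_\infty\le2$. Since $\mathcal T_h$ is non-expansive, $\|\widehat V_h-U_h\|_\infty\le2W$. This proves the first claim and shows that
$$\Delta_h:=\widehat V_h-U_h+2W\in[0,4W].$$

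Let $g_h(s,a)=\widehat V_h(s)-P_h\widehat V_{h+1}(s,a)$. Then $g_h\ge r_h+\xi_h\ge-1$. Telescoping over the whole episode gives $\sum_h\mathbb E^\pi g_h(z_h)=\widehat V_1(s_1)\le H$.

Since $U_h(s)\ge P_hU_{h+1}(s,a)$ for every action, we have $\Delta_h(s)-P_h\Delta_{h+1}(s,a)\le g_h(s,a)$. Consequently,
$$
\begin{aligned}
\operatorname{Var}_h(\Delta_{h+1}\mid z_h)
&=\big[P_h\Delta_{h+1}^2(z_h)-\Delta_h(s_h)^2\big]+\big[\Delta_h(s_h)^2-(P_h\Delta_{h+1}(z_h))^2\big]\\
&\le\big[P_h\Delta_{h+1}^2(z_h)-\Delta_h(s_h)^2\big]+8W\big(g_h(z_h)+1\big).
\end{aligned}
$$
In expectation, the first bracket telescopes to at most $16W^2$ per block. There are at most $2H/W$ blocks. The second term sums to at most $16HW$ over the episode, giving $48HW$ in total. □

For $j<I$, put $Y^j_{h+1}=U^j_{h+1}-U^{j+1}_{h+1}$, so that $\widehat V_{h+1}=\sum_{j<I}Y^j_{h+1}$. With $W=2^j\le H$, Lemma 4 gives $\|Y^j_{h+1}\|_\infty\le6W$ and
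$$\sum_h\mathbb E^\pi\operatorname{Var}_h(Y^j_{h+1}\mid z_h)\le2(48+96)HW=288HW.$$
By (2) and $|\psi_h|\le2d$, any $Y$ with $\|Y\|_\infty\le6W$ satisfies $v_h(z;Y)\le2d\big(\operatorname{Var}_h(Y\mid z)+144\eta W^2\big)$. It follows that
$$\sum_h\mathbb E^\pi v_h(z_h;Y^j_{h+1})\le600\,dHW.\tag{8}$$

To treat all policies at once, we truncate their occupancies. Let $\nu_0$ be the point mass at $s_1$, and put
$$\mu_h^\pi(s,a)=\min\big\{\Pr{}^\pi[z_h=(s,a)],\ 2d\,\nu_{h-1}(s)\big\}.$$
The mass removed is at most $\sum_s\big(\Pr^\pi[s_h=s]-2d\nu_{h-1}(s)\big)_+$. This is zero for $h=1$. For $h>1$, it is at most $\eta$ by (2) and convexity.

**Lemma 5.** *Let $\epsilon'=\epsilon/(20I)$. With probability at least $1/2$, the event of Lemma 3 holds and, for every reward, every policy $\pi$ and every $j<I$,*
$$\sum_h\sum_z\mu_h^\pi(z)\,|e_h(z;Y^j_{h+1})|\le2\epsilon'.$$

*Proof.* Fix $j$, and put $W=2^j$ and $\gamma=m\epsilon'/(600dHW)$. First consider a deterministic sequence $(Y_{h+1})_h$ with $\|Y_{h+1}\|_\infty\le6W$. Define
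$$\Xi_h(z)=\gamma|e_h(z;Y_{h+1})|-\frac{\gamma^2}{m}v_h(z;Y_{h+1}).$$
Here $|\zeta|\le24dW$, so $|\gamma\zeta/m|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E\exp(\pm\gamma e_h)\le\exp(\gamma^2v_h/m)$. Therefore $\mathbb E\exp\Xi_h(z)\le2$.

The samples at different steps are independent, so
$$\Lambda=\prod_h\Big(1+2d\sum_{s,a}\nu_{h-1}(s)\exp\Xi_h(s,a)\Big)$$
has expectation at most $(5dA)^H$. Apply Jensen's inequality to $\mu_h^\pi$, placing its missing mass at the value zero. This gives, for all policies simultaneously,
$$\sum_h\sum_z\mu_h^\pi(z)\,\Xi_h(z)\le\log\Lambda.\tag{9}$$

The block partitions are nested. Hence $(Y^j_{h+1})_h$ is determined by the true kernel and the functions $\widehat V_{h'+1}\in\mathcal V_{h'+1}$ at the ends $h'$ of the length-$W$ blocks. It therefore belongs to a deterministic family of at most $\exp(2H\Gamma/W)$ sequences.

Apply Markov's inequality and a union bound to the members of this family that are bounded by $6W$. With probability at least $1-1/(4I)$, all of them satisfy
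$$\log\Lambda\le H\log(5dA)+\frac{2H\Gamma}W+\log(4I)\le3H\log(5dA)+\frac{2H\Gamma}W.$$
Intersect these events over $j$ with the event of Lemma 3. The intersection has probability at least $1/2$. On it, (8) and (9) give
$$\sum_h\sum_z\mu_h^\pi(z)|e_h(z;Y^j_{h+1})|\le\epsilon'+\frac{\log\Lambda}\gamma\le\epsilon'+\frac{1800\,dH^2\big(H\log(5dA)+\Gamma\big)}{m\epsilon'}.$$
By (7), this is at most $2\epsilon'$. □

*Proof of Proposition 1.* Work on the event of Lemma 5. Sum its bound over $j$ and use the linearity of $e_h$. Lemma 3 controls the occupancy mass removed by truncation. For every reward and policy, we obtain
$$\sum_h\mathbb E^\pi|e_h(z_h;\widehat V_{h+1})|\le2I\epsilon'+\frac{\eta H}8\le\frac\epsilon5.$$
Lemma 3 then yields
$$\sum_h\mathbb E^\pi|\xi_h(z_h)|\le\frac{2\epsilon}5+5\eta H^2\le\frac\epsilon2.$$
Finally, telescoping gives
$$\widehat V_1(s_1)-V^\pi(P,r)=\sum_h\mathbb E^\pi\big[\widehat V_h(s_h)-\widehat Q_h(z_h)+\xi_h(z_h)\big].$$
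The right side is at least $-\epsilon/2$ for an optimal policy and at most $\epsilon/2$ for the greedy policy. The greedy policy is therefore $\epsilon$-optimal. □

## E. Proof of Theorem 2

### E.1. Constructing the Factorization

**Lemma 6.** *(a) In a linear problem, every $P_h$ has a factorization with a map $\lambda_h=\lambda$ that depends only on the features and $\upsilon$. We may take*
$$\bar{\mathcal R}=\{\langle\lambda(\cdot),\vartheta\rangle:\vartheta\in([0,1]\cap\upsilon\mathbb Z)^d\}.$$

*(b) Suppose Assumption 1 holds and $\dim_E(\mathcal F,\alpha)\le d$ for some $\alpha\le\eta^2/(100d^2)$. Then every $P_h$ has a factorization in which $\lambda_h$ is described by $O\big(d\log\mathcal N(\mathcal F,\alpha)+d^2\log(1/\alpha)\big)$ bits.*

*Proof.* Put $\tau=\eta/4$. In both cases we find pairs $z_1,\dots,z_k$, with $k\le d$, and coefficients $\lambda^0(z)\in[-1,1]^k$ such that
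$$\Big\|P_h(\cdot\mid z)-\sum_i\lambda_i^0(z)P_h(\cdot\mid z_i)\Big\|_1\le\tau.\tag{10}$$
We also find a grid-valued $\lambda_h$ with $\|\lambda_h(z)-\lambda^0(z)\|_\infty\le2\upsilon$.

These suffice. Take $\nu_h=\frac1k\sum_iP_h(\cdot\mid z_i)$ and $\omega_h(s)_i=\lfloor P_h(s\mid z_i)/\nu_h(s)\rfloor_\upsilon$, with $\omega_h(s)=0$ when $\nu_h(s)=0$. Pad the vectors with zeros to dimension $d$. Then $\|\omega_h(s)\|_1\le d$, and the left side of (2) is at most $\tau+4d\upsilon\le\eta$.

**Part (a).** Choose $\phi(z_1),\dots,\phi(z_k)$ to be a basis of maximal volume for the span of the features. Let $\lambda^0(z)$ be the coordinates of $\phi(z)$ in this basis. Cramer's rule gives $|\lambda_i^0(z)|\le1$, and the left side of (10) is zero. Set $\lambda=\lfloor\lambda^0\rfloor_\upsilon$.

Every linear reward satisfies $r(z)=\sum_i\lambda_i^0(z)r(z_i)$. Rounding both factors changes this sum by at most $3d\upsilon\le\eta$, which justifies the choice of $\bar{\mathcal R}$.

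**Part (b).** Consider all $0\le k\le d+1$, pairs $z_1,\dots,z_k$ and functions $V_1,\dots,V_k:\mathcal S\to[-1,1]$. Let $G_{ij}=P_hV_j(z_i)$. Make the choice that maximizes $\tau^{-k}|\det G|$, where the empty determinant is 1. The maximum exists by compactness. The choice $k=1$, $V_1=1$ shows that a maximizer has $k\ge1$ and invertible $G$.

Comparing with the choices obtained by deleting a row and a column gives $|(G^{-1})_{ji}|\le1/\tau$. The function
$$V^{(i)}=\frac\tau k\sum_j(G^{-1})_{ji}V_j$$
therefore takes values in $[-1,1]$ and satisfies $P_hV^{(i)}(z_{i'})=\frac\tau k\mathbb I\{i'=i\}$. By Assumption 1, both $1+P_hV^{(i)}$ and $1$ belong to $\mathcal F$. Since $\tau/k>\alpha$, each $z_i$ is $\alpha$-independent of its predecessors. Hence $k\le d$.

Define $\lambda^0(z)=(P_hV_1(z),\dots,P_hV_k(z))\,G^{-1}$. Replacing $z_i$ by $z$ multiplies the determinant by $\lambda_i^0(z)$, so $|\lambda_i^0(z)|\le1$. Appending $z$ and a function $V:\mathcal S\to[-1,1]$ multiplies it by the Schur complement
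$$P_hV(z)-\sum_i\lambda_i^0(z)P_hV(z_i).$$
This enlarged choice is allowed because $k\le d$. The Schur complement thus has magnitude at most $\tau$, and maximizing over $V$ proves (10).

To describe $\lambda_h$, record cover elements $f_j$ within $\alpha$ of $1+P_hV_j$. Also record $G^{-1}$, with entries rounded to multiples of $\alpha$. The product of $(f_j(z)-1)_j$ and this rounded matrix approximates each coordinate of $\lambda^0(z)$ within
$$k(\alpha/\tau+2\alpha)\le12d\alpha/\eta\le\upsilon.$$
Rounding the product to the grid gives $\lambda_h(z)$. □

### E.2. Exploration

Let $\mathcal P$ be the set of kernels satisfying Assumption 1. By Proposition 1 and Lemma 6, each $P'\in\mathcal P$ has a summary from which (3) gives $\epsilon$-optimal policies under $P'$ for all rewards. Fix one such summary for each $P'$. It remains to find a kernel whose summary also works for the unknown $P$.

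Let $\Pi_0$ be the set of greedy rules produced by (3), over all $h$, $\bar r_h$, grid vectors $\theta_h,\theta'_h$ and descriptions of $\lambda_h$. Call two kernels *close* if their values differ by at most $\epsilon$ for every reward and every policy in $\Pi_0^H$. Put $d_E=\dim_E(\mathcal F,1/T)$ and
$$\beta=CH^2\log\big(T\,|\Pi_0|\,\mathcal N(\mathcal F,1/T)\,\mathcal N(\mathcal R,1/T)\big).$$

**Lemma 7.** *If $K\ge Cd_EH^2\beta/\epsilon^2$, then $K$ episodes suffice to find, with probability at least $2/3$, a kernel in $\mathcal P$ that is close to $P$.*

*Proof.* Let $\mathcal W$ consist of zero and all functions $\mathcal S\to[0,H]$ of the form $s\mapsto(r_0+f)(s,\pi_0(s))$, with $r_0\in\mathcal R$, $f\in\mathcal F$ and $\pi_0\in\Pi_0$. By Assumption 1, it contains the value functions of every policy in $\Pi_0^H$, for every reward and every kernel in $\mathcal P$. Covers of $\mathcal R$ and $\mathcal F$, followed by clipping, give a $2/T$-cover of $\mathcal W$.

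Before episode $k$, form
$$\mathcal P^k=\big\{P'\in\mathcal P:\ \|\widehat f^k_{h,V}-P'_hV\|^2_{\mathcal Z_h^k}\le\beta/4\ \text{ for all }h\text{ and all }V\in\mathcal W\big\}.$$
If every two members are close, stop and return one of them (or any kernel if the set is empty). Otherwise, play a policy $\pi^k\in\Pi_0^H$ witnessing that two members are not close.

By Fact 1 and a union bound, with probability at least $0.9$ we have $P\in\mathcal P^k$ for every $k$. On this event, every $P'\in\mathcal P^k$ and $V\in\mathcal W$ satisfy $|P'_hV-P_hV|\le b_h^k$ pointwise.

Suppose episode $k$ is played. For the witnessing reward, one of the two kernels, say $P'$, gives $\pi^k$ a value more than $\epsilon/2$ away from its value under $P$. Let $V'_h\in\mathcal W$ be its value functions under $P'$. Telescoping gives
$$\frac\epsilon2<\Big|\sum_h\mathbb E^{\pi^k}\big(P'_hV'_{h+1}-P_hV'_{h+1}\big)(z_h)\Big|\le\mathbb E^{\pi^k}\sum_hb_h^k(z_h).$$

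Each episode's sum of widths lies in $[0,H(H+1)]$. By the Azuma–Hoeffding inequality, with probability at least $0.9$ the conditional expectations exceed the observed sums by at most $CH^2\sqrt K$ in total. If all $K$ episodes were played, Fact 2 would then give
$$K\epsilon/2\le C\big(H^2d_E+H\sqrt{d_E\beta K}+H^2\sqrt K\big).$$
This contradicts the hypothesis on $K$ once its constant is large enough. On the two events, the procedure therefore stops and returns a kernel close to $P$. □

*Proof of Theorem 2.* Find $P'$ by Lemma 7 and output its summary. For a reward $r$, let $\pi'$ and $\pi$ be the policies planned from the summaries of $P'$ and $P$. Both belong to $\Pi_0^H$. If $P'$ is close to $P$, then
$$V^{\pi'}(P,r)\ge V^{\pi'}(P',r)-\epsilon\ge V^\pi(P',r)-2\epsilon\ge V^\pi(P,r)-3\epsilon.$$
Thus $\pi'$ is $4\epsilon$-optimal under $P$. Running the whole construction with $\epsilon/4$ gives accuracy $\epsilon$. It remains to count bits and episodes.

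**Part (a).** Lemma 6(a) gives $\Gamma=\widetilde O(d)$, so $m=\widetilde O(dH^2(d+H)/\epsilon^2)$. The functions $\widehat V_h$ depend on a state $s$ only through $(\lambda(s,a))_{a\in\mathcal A}$. We store these $Ad$ grid values in place of the state, together with the $d$ coordinates of $\omega_h(s)$. The total is
$$\widetilde O(HmAd)=\widetilde O\big(Ad^2H^3(d+H)/\epsilon^2\big)\text{ bits}.$$

In the coordinates $\lambda^0$, features have norm at most $\sqrt d$ and parameters have norm at most $H\sqrt d$. Fact 3 and grid covers show that $d_E$ and both log-covering numbers are $\widetilde O(d)$. Also $\log|\Pi_0|=\widetilde O(d)$, since $\lambda$ is fixed. Lemma 7 therefore applies with $K=\widetilde O(d^2H^4/\epsilon^2)$.

**Part (b).** The hypothesis on $K$ ensures $1/T\le\eta^2/(100d^2)$. Apply Lemma 6(b) with $\alpha=1/T$, and let $\bar{\mathcal R}$ be a $1/T$-cover of $\mathcal R$. Then $\log|\Pi_0|=O(dn_F+d^2\log T+n)$, so the hypothesis of Lemma 7 holds.

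Now $\Gamma=\widetilde O(d+n)$, and (7) gives $m=\widetilde O(dH^2(d+n+H)/\epsilon^2)$. Each of the $Hm$ sampled states takes $\ell+\widetilde O(d)$ bits, including its vector $\omega_h$. The $H$ maps $\lambda_h$ take $\widetilde O(H(dn_F+d^2))$ further bits. Adding these gives the stated bound. □
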